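# Short convergence proofs for two algorithms under distance-to-set penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Van Ackooij and de Oliveira proposed two methods for minimizing, over a closed convex set, a nonsmooth function plus squared distances to closed sets. One is a line-search method for the difference of a convex and a weakly convex (CwC) function. The other is a bundle method for a difference of convex (DC) functions. We give short, self-contained proofs of both convergence theorems, with the aggregate linearization of the bundle method understood in its usual sense. One lemma replaces four separate criticality arguments, and null steps are settled by a scalar inequality, without showing that the trial points converge. When the penalized objective is bounded below on the feasible set, the proofs show that every cluster point of the accepted iterates is critical.

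**KEYWORDS** Nonsmooth optimization; DC programming; bundle methods

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 65K10; 90C26

## 1. Introduction

Some requirements in an optimization model must be met, while others, such as sparsity or a preferred operating range, may be traded against cost. The latter can be modelled by charging for the squared distance to the preferred sets [1, 2]. This leads to the problem

$$\min_{x\in X}\ \varphi(x),\qquad \varphi(x):=f_1(x)-f_2(x)+\sum_{i=1}^m\rho_i\,\mathrm d^2_{K_i}(x),\qquad \mathrm d^2_{K_i}(x):=\min_{p\in K_i}\tfrac12\|x-p\|^2. \tag{1}$$

Here $X$ is closed and convex, the $m\ge1$ sets $K_i$ are closed, $\rho_i>0$, $f_1$ is convex and $f_2$ is weakly convex. A point $\bar x\in X$ is *critical* if

$$0\in\partial f_1(\bar x)-\partial^{\mathrm C}f_2(\bar x)+\sum_{i=1}^m\rho_i\,\partial^{\mathrm C}\mathrm d^2_{K_i}(\bar x)+\mathrm N_X(\bar x). \tag{2}$$

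Van Ackooij and de Oliveira show that such points are found by a line-search method when $X$ is compact [3, Theorem 2.3], and by a bundle method when $f_2$ is convex and the initial level set is compact [3, Theorem 3.4]. The second result is the harder one and is our main target.

The only proofs of these theorems known to us are the original ones. They establish criticality four times: once for the line search, and once each for finite termination, null steps and serious steps of the bundle method. For null steps, the master program is first recentred. A result of Correa and Lemaréchal [4, Proposition 4.3] then shows that the model error vanishes and that the trial points converge. Further estimates and a uniqueness argument identify their limit with the stability centre.

Our tools have a long history. Aggregation goes back to Kiwiel [5], and passing to the limit in a linearized subproblem is standard in DC programming [6, 7]. For convex problems with the classical descent test, Díaz and Grimmer [8] measure null-step progress by the regularized predicted decrease, as we do, and derive a quadratic recursion for it. Liao and Zheng [9] track the model error and the proximal value instead. Closest to our null-step argument is that of Lin and Zhang [10, Section 4.2]: our (11) and (12) correspond to their (4.5), (4.7) and (4.8), and they too combine a cut with a failed descent test. These three papers concern complexity for convex objectives and do not cover (1). That strong convexity of the subproblem improves rates of conditional gradient methods is known from Ghadimi [11].

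We claim no novelty for these individual estimates. Our contribution is a shorter route to the theorems of [3]:

- Criticality is proved once (Lemma 2.1). We treat $-f_2$ and all the penalties as a single locally Lipschitz function, so neither continuity properties of projections nor a formula for $\partial^{\mathrm C}\mathrm d^2_{K_i}$ is needed.
- Along an infinite run of null steps, the predicted decrease is monotone and satisfies $v_{k+1}\le\kappa v_k+o(1)$ with $\kappa<1$ (Proposition 3.1). This replaces the recentring, the appeal to [4] and the identification of the limit. Neither the model error nor the exact proximal point enters the proof.
- The steps of the line search are bounded away from zero (Lemma 2.2). If $\varphi$ is bounded below on $X$, this removes the need for compactness and improves the rate $O(1/\sqrt k)$ stated in [3] to $O(1/k)$.

We write $\rho:=\sum_i\rho_i>0$, $\mathrm P_K$ for the set-valued projection onto $K$, $\mathrm N_X$ for the normal cone, and $\partial$, $\partial^{\mathrm C}$ for the convex and Clarke subdifferentials. Only the following textbook facts are used.

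- A convex $F:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and its subgradients are bounded on bounded sets. A point $y\in X$ minimizes $F$ on $X$ if and only if $0\in\partial F(y)+\mathrm N_X(y)$ [12, Theorems 10.4, 24.7 and 27.4].
- If moreover $F-\frac\rho2\|\cdot\|^2$ is convex, then $F$ has a unique minimizer $y$ on $X$, and
$$F(y)+\tfrac\rho2\|x-y\|^2\le F(x)\qquad\forall x\in X. \tag{3}$$
- For locally Lipschitz functions on an open set, $\partial^{\mathrm C}$ is locally bounded, has closed graph, and contains $0$ at local extrema. It satisfies $\partial^{\mathrm C}(\sum_jc_jF_j)\subset\sum_jc_j\partial^{\mathrm C}F_j$ for real $c_j$. It reduces to $\partial$ for convex functions and to the gradient for $C^1$ functions [13, Sections 2.1–2.3].

Sections 2 and 3 each treat one algorithm, and they share only the notation and Lemma 2.1. Section 4 explains why the aggregate linearization must be given its usual meaning.

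## 2. The CwC algorithm under distance-to-set penalties

**Assumption 2.1 (Problem data):**

(a) $X\subset\mathbb R^n$ is nonempty, closed and convex.

(b) $K_1,\dots,K_m\subset\mathbb R^n$ are nonempty and closed.

(c) $f_1,f_2:\mathbb R^n\to\mathbb R$, the function $f_1$ is convex, and for some $\bar\mu\ge0$ the function $f_2+\frac{\bar\mu}2\|\cdot\|^2$ is convex on an open convex set $\mathcal O\supset X$.

At a point $z\in X$, both algorithms pick arbitrary $g\in\partial^{\mathrm C}f_2(z)$ and $p_i\in\mathrm P_{K_i}(z)$, and form

$$\begin{aligned}q(x)&:=-f_2(z)-\langle g,x-z\rangle+\sum_{i=1}^m\frac{\rho_i}2\|x-p_i\|^2,\\ \psi(x)&:=f_1(x)-f_2(x)+\sum_{i=1}^m\frac{\rho_i}2\|x-p_i\|^2.\end{aligned} \tag{4}$$

We call $(q,\psi)$ a *pair at $z$*. The function $q$ is quadratic with Hessian $\rho I$, and

$$\varphi\ \le\ \psi\ \le\ f_1+q+\tfrac{\bar\mu}2\|\cdot-z\|^2\quad\text{on }\mathcal O,\qquad\text{with equalities at }z. \tag{5}$$

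The first inequality holds because $p_i\in K_i$. The second is the subgradient inequality for $f_2+\frac{\bar\mu}2\|\cdot\|^2$ at $z$, with subgradient $g+\bar\mu z$.

We say that $z\in X$ is *$\varepsilon$-critical* if some pair at $z$ satisfies

$$f_1(x)+q(x)\ge\varphi(z)-\varepsilon\qquad\forall x\in X. \tag{6}$$

Taking $x=z$ shows that $\varepsilon\ge0$. In this notation, the first method of [3] reads as follows.

> **Algorithm 1** (CwC algorithm)
>
> Take $x^0\in X$, $\mu_{-1}>0$, $0<\eta_1<1<\eta_2$ and $\mathtt{Tol}\ge0$. For $k=0,1,\dots$:
>
> 1. Form a pair $(q_k,\psi_k)$ at $x^k$, and let $\tilde x^k$ minimize $f_1+q_k$ on $X$.
> 2. Set $d^k=\tilde x^k-x^k$ and $v_k=\varphi(x^k)-(f_1+q_k)(\tilde x^k)$. If $v_k\le\mathtt{Tol}$, return $x^k$.
> 3. For $j=0,1,\dots$, try $\mu=\eta_1\eta_2^j\mu_{k-1}$ and $t=\min\{1,v_k/(\mu\|d^k\|^2)\}$, until
> $$\psi_k(x^k+td^k)\le\varphi(x^k)-tv_k+\tfrac{\mu t^2}2\|d^k\|^2. \tag{7}$$
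> 4. Call the accepted values $\mu_k,t_k$, and set $x^{k+1}=x^k+t_kd^k$.

By construction, $x^k$ lies in $X$ and is $v_k$-critical. In Step 3 we have $v_k>0$, hence $d^k\neq0$.

### 2.1. Convergence analysis

The first lemma does not depend on the algorithm.

**Lemma 2.1 (Criticality):** *Let Assumption 2.1 hold. If $z^k$ is $\varepsilon_k$-critical, $z^k\to\bar x$ and $\varepsilon_k\to0$, then $\bar x$ is critical. In particular, $0$-critical points are critical.*

***Proof:*** The function $h:=\varphi-f_1$ is locally Lipschitz on $\mathcal O$. Let $q_k$ be the quadratic in (6) for $z^k$, and put $w^k:=\nabla q_k(z^k)$. By (5), $z^k$ maximizes $h-q_k-\frac{\bar\mu}2\|\cdot-z^k\|^2$ on $\mathcal O$, so $w^k\in\partial^{\mathrm C}h(z^k)$. Along a subsequence, therefore, $w^k\to\bar w\in\partial^{\mathrm C}h(\bar x)$.

Expanding $q_k$ around $z^k$ turns (6) into

$$f_1(x)+\langle w^k,x-z^k\rangle+\tfrac\rho2\|x-z^k\|^2\ge f_1(z^k)-\varepsilon_k\qquad\forall x\in X.$$

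In the limit, $\bar x\in X$ minimizes $f_1+\langle\bar w,\cdot-\bar x\rangle+\frac\rho2\|\cdot-\bar x\|^2$ on $X$. Hence $0\in\partial f_1(\bar x)+\bar w+\mathrm N_X(\bar x)$, and the sum rule for $h=-f_2+\sum_i\rho_i\mathrm d^2_{K_i}$ gives (2). ■

For the line search, put $M:=\max\{\mu_{-1},\eta_2\bar\mu\}$ and $\tau:=\min\{1,\rho/(2M)\}$.

**Lemma 2.2 (Descent):** *Under Assumption 2.1, every line search in Algorithm 1 is finite, and $\varphi(x^{k+1})\le\varphi(x^k)-\frac\tau2v_k$.*

***Proof:*** Convexity gives $(f_1+q_k)(x^k+td^k)\le\varphi(x^k)-tv_k$ for $t\in[0,1]$. By (5), test (7) is thus passed whenever $\mu\ge\bar\mu$, so the search is finite. The accepted $\mu_k$ is either $\eta_1\mu_{k-1}$ or $\eta_2$ times a rejected value. Hence $\mu_k\le M$ by induction.

By (3), $v_k\ge\frac\rho2\|d^k\|^2$, so $t_k\ge\tau$. Since $\mu_kt_k\|d^k\|^2\le v_k$, inequalities (5) and (7) give

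$$\varphi(x^{k+1})\le\psi_k(x^{k+1})\le\varphi(x^k)-\tfrac{t_k}2v_k\le\varphi(x^k)-\tfrac\tau2v_k.\qquad ■$$

**Theorem 2.3:** *Let Assumption 2.1 hold, and suppose that $\Delta:=\varphi(x^0)-\inf_X\varphi$ is finite, as it is when $X$ is compact. With $\mathtt{Tol}=0$, Algorithm 1 either stops at a critical point or runs forever with $\sum_kv_k\le2\Delta/\tau$. In the latter case $v_k\to0$, $\min_{j<k}v_j\le2\Delta/(\tau k)$, and every cluster point of $\{x^k\}$ is critical.*

***Proof:*** Summing the inequality of Lemma 2.2 gives the assertions on $v_k$. Since $x^k$ is $v_k$-critical, Lemma 2.1 gives the rest. ■

**Remark 2.1:** An $\varepsilon$-critical point $z$ satisfies (2) approximately, in the following sense. Let $y$ minimize $f_1+q$ on $X$. By (3) and (6), $\|y-z\|\le\sqrt{2\varepsilon/\rho}$. Since $\nabla q(y)=\nabla q(z)+\rho(y-z)$ and $\nabla q(z)\in\partial^{\mathrm C}h(z)$, optimality of $y$ gives

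$$\rho(z-y)\in\partial f_1(y)-\partial^{\mathrm C}f_2(z)+\sum_{i=1}^m\rho_i\,\partial^{\mathrm C}\mathrm d^2_{K_i}(z)+\mathrm N_X(y).$$

The left-hand side has norm at most $\sqrt{2\rho\varepsilon}$.

## 3. The DC bundle algorithm under distance-to-set penalties

**Assumption 3.1 (DC data):** Assumption 2.1 holds with $f_2$ convex, that is, with $\bar\mu=0$ and $\mathcal O=\mathbb R^n$.

The second method keeps a stability centre $\hat x^k\in X$ and a pair $(q_k,\psi_k)$ at $\hat x^k$. It replaces $f_1$ by a convex model $f^{\mathrm M}_k:\mathbb R^n\to\mathbb R$, and computes the trial point and predicted decrease

$$x^{k+1}:=\operatorname*{argmin}_{x\in X}\ (f_k^{\mathrm M}+q_k)(x),\qquad v_k:=\varphi(\hat x^k)-(f_k^{\mathrm M}+q_k)(x^{k+1}). \tag{8}$$

The quantity $v_k$ is denoted $v_k^{\mathrm M}$ in [3]. Optimality in (8) provides a vector

$$s^k\in\partial f_k^{\mathrm M}(x^{k+1})\quad\text{with}\quad0\in s^k+\nabla q_k(x^{k+1})+\mathrm N_X(x^{k+1}). \tag{9}$$

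Given $g_1^{k+1}\in\partial f_1(x^{k+1})$, the *aggregate linearization* and the *new cut* are

$$a_k(x):=f_k^{\mathrm M}(x^{k+1})+\langle s^k,x-x^{k+1}\rangle,\qquad \ell_k(x):=f_1(x^{k+1})+\langle g_1^{k+1},x-x^{k+1}\rangle.$$

The second condition in (9) is part of the usual definition of the aggregate. It is left implicit in [3], and Section 4 shows that it cannot be omitted.

**Assumption 3.2 (Models):** On $X$, the models satisfy $f_k^{\mathrm M}\le f_1$ and $\max\{a_k,\ell_k\}\le f_{k+1}^{\mathrm M}$ for all $k$.

> **Algorithm 2** (DC bundle method)
>
> Take $\hat x^0=x^0\in X$, a pair $(q_0,\psi_0)$ at $x^0$, a model $f_0^{\mathrm M}$, $\kappa\in(0,1)$ and $\mathtt{Tol}\ge0$. For $k=0,1,\dots$:
>
> 1. Compute $x^{k+1}$ and $v_k$ from (8). If $v_k\le\mathtt{Tol}$, return $\hat x^k$.
> 2. Test whether
> $$\psi_k(x^{k+1})\le\varphi(\hat x^k)-\kappa v_k. \tag{10}$$
> If so (*serious step*), set $\hat x^{k+1}=x^{k+1}$ and form a pair $(q_{k+1},\psi_{k+1})$ there. If not (*null step*), keep the centre and its pair.
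> 3. Choose $f_{k+1}^{\mathrm M}$ according to Assumption 3.2.

On $X$ we have $f_1+q_k\ge f_k^{\mathrm M}+q_k\ge\varphi(\hat x^k)-v_k$. Thus **$\hat x^k$ is $v_k$-critical at every iteration**, and in particular $v_k\ge0$.

### 3.1. Convergence analysis

In view of Lemma 2.1, it only remains to show that $v_k$ becomes small.

**Proposition 3.1 (Null steps):** *Let Assumptions 3.1 and 3.2 hold. If Algorithm 2 runs forever and every iteration $k\ge k_0$ is a null step, then $v_k\to0$.*

***Proof:*** Let $k\ge k_0$. Write $\hat x$ and $(q,\psi)$ for the fixed centre and pair, and put $\delta_k:=\|x^{k+2}-x^{k+1}\|$.

By (9), $x^{k+1}$ minimizes $a_k+q$ on $X$, with value $\varphi(\hat x)-v_k$. From (3) and $a_k\le f_{k+1}^{\mathrm M}$ we obtain

$$\varphi(\hat x)-v_k+\tfrac\rho2\|x-x^{k+1}\|^2\le(f_{k+1}^{\mathrm M}+q)(x)\qquad\forall x\in X. \tag{11}$$

The right-hand side is at most $\varphi(\hat x)$ at $x=\hat x$, and equals $\varphi(\hat x)-v_{k+1}$ at $x=x^{k+2}$. Hence

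$$\tfrac\rho2\|\hat x-x^{k+1}\|^2\le v_k,\qquad\tfrac\rho2\delta_k^2\le v_k-v_{k+1}. \tag{12}$$

So $v_k$ decreases to some $\bar v\ge0$, $\delta_k\to0$, and the trial points are bounded. In particular, the gradients $g_1^{k+1}+\nabla q(x^{k+1})$ of the convex functions $\ell_k+q$ at $x^{k+1}$ are bounded in norm by some $G$.

Now use, in turn, $f_{k+1}^{\mathrm M}\ge\ell_k$, the gradient inequality, (5) with $\bar\mu=0$, and the failure of (10):

$$\begin{aligned}\varphi(\hat x)-v_{k+1}&\ge(\ell_k+q)(x^{k+2})\ge(f_1+q)(x^{k+1})-G\delta_k\\&\ge\psi(x^{k+1})-G\delta_k>\varphi(\hat x)-\kappa v_k-G\delta_k.\end{aligned}$$

Thus $v_{k+1}<\kappa v_k+G\delta_k$. In the limit $\bar v\le\kappa\bar v$, so $\bar v=0$. ■

**Theorem 3.2 (Convergence):** *Let Assumptions 3.1 and 3.2 hold, and let $\varphi$ be bounded below on $X$.*

*(i) Let $\mathtt{Tol}=0$. If Algorithm 2 makes finitely many serious steps, whether or not it stops, its last centre is critical. Otherwise, every cluster point of $\{\hat x^k\}$ is critical.*

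*(ii) Let $\mathtt{Tol}>0$. Then Algorithm 2 terminates and returns a $\mathtt{Tol}$-critical point.*

*If $\{x\in X:\varphi(x)\le\varphi(x^0)\}$ is compact, the lower bound on $\varphi$ is automatic and an infinite sequence of centres has a cluster point.*

***Proof:*** If the algorithm stops, it returns a $\mathtt{Tol}$-critical point. For $\mathtt{Tol}=0$ this point is critical by Lemma 2.1.

Suppose that it never stops. Let $J$ be the set of serious iterations if that set is infinite, and the set of all iterations otherwise. Then $v_k\to0$ along $J$. In the second case this is Proposition 3.1. In the first, (5) and (10) give $\kappa v_k\le\varphi(\hat x^k)-\varphi(\hat x^{k+1})$ for $k\in J$, whence

$$\kappa\sum_{k\in J}v_k\le\varphi(x^0)-\inf_X\varphi<\infty.$$

Since $v_k>\mathtt{Tol}$ for all $k$, we must have $\mathtt{Tol}=0$. This proves (ii).

Each $\hat x^k$ equals $\hat x^j$, where $j$ is the first index in $J$ with $j\ge k$. Every cluster point of the centres is therefore a cluster point along $J$, and is critical by Lemma 2.1. This includes the last centre when there is one, and proves (i).

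The final assertion holds because $\varphi$ is continuous and all centres lie in the level set. ■

Theorem 3.2 contains [3, Theorem 3.4]. Remark 2.1 quantifies the approximate criticality asserted there.

## 4. An example on the aggregate linearization

Assumption 3.2 of [3] calls $a_k$ the aggregate linearization, but displays only the condition $s^k\in\partial f_k^{\mathrm M}(x^{k+1})$. The convergence theorem would be false if any such subgradient were allowed.

Take $n=m=1$, $X=\mathbb R$, $K_1=\{0\}$, $\rho_1=1$, $f_1=|\cdot|$, $f_2=0$ and $x^0=1$. Then $q(x)=x^2/2$ and $\varphi(x)=\psi(x)=|x|+x^2/2$. The level sets are compact, and $0$ is the only critical point. Put

$$\sigma_k:=(-1)^{k+1},\qquad f_k^{\mathrm M}(x):=|x-\sigma_k|-1\le|x|.$$

With centre $1$, (8) gives $x^{k+1}=\sigma_k$ and $v_k=2$. Since $\psi(\sigma_k)=\varphi(1)$, every step is null.

The choice $s^k=\sigma_k\in\partial f_k^{\mathrm M}(\sigma_k)$ gives $a_k(x)=\sigma_kx-2$, while $\ell_k(x)=\sigma_kx$. Both lie below $f_{k+1}^{\mathrm M}(x)=|x+\sigma_k|-1$. All the model inequalities hold, yet the method stays forever at a noncritical centre.

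Condition (9) excludes this behaviour. It selects $s^k=-\sigma_k$, which forces the next model to equal $f_1$.

## 5. Concluding remarks

In both algorithms the stopping quantity $v_k$ certifies that the current point is $v_k$-critical, and Lemma 2.1 carries this certificate to the limit. Convergence is thereby reduced to showing that a scalar sequence becomes small. When $\varphi$ is bounded below on $X$, a telescoping sum does this for line-search and serious steps, and the inequality $v_{k+1}<\kappa v_k+G\delta_k$ does it for null steps. The distance penalties enter the estimates only through (5) and the curvature $\rho>0$ of the subproblems.

## References

[1] Xu J, Chi EC, Lange K. Generalized linear model regression under distance-to-set penalties. In: Advances in Neural Information Processing Systems 30; 2017.

[2] Keys KL, Zhou H, Lange K. Proximal distance algorithms: theory and practice. J Mach Learn Res. 2019;20(66):1–38.

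[3] van Ackooij W, de Oliveira W. Algorithms for nonsmooth optimization models under distance-to-set penalties. Optimization. 2025. doi: 10.1080/02331934.2025.2567647

[4] Correa R, Lemaréchal C. Convergence of some algorithms for convex minimization. Math Program. 1993;62:261–275.

[5] Kiwiel KC. An aggregate subgradient method for nonsmooth convex minimization. Math Program. 1983;27:320–341.

[6] Pham Dinh T, Le Thi HA. Convex analysis approach to DC programming: theory, algorithms and applications. Acta Math Vietnam. 1997;22(1):289–355.

[7] de Oliveira W. Proximal bundle methods for nonsmooth DC programming. J Global Optim. 2019;75(2):523–563.

[8] Díaz M, Grimmer B. Optimal convergence rates for the proximal bundle method. SIAM J Optim. 2023;33(2):424–454.

[9] Liao FY, Zheng Y. Revisiting proximal bundle methods: improved rates under Hölder smoothness. 2026. arXiv:2609.15806.

[10] Lin Z, Zhang Z. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. 2026. arXiv:2609.11480.

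[11] Ghadimi S. Conditional gradient type methods for composite nonlinear and stochastic optimization. Math Program. 2019;173:431–464.

[12] Rockafellar RT. Convex analysis. Princeton: Princeton University Press; 1970.

[13] Clarke FH. Optimization and nonsmooth analysis. New York: Wiley; 1983.
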